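# Minimax-rate robust variable selection for ultrahigh-dimensional linear models with nonignorable missing response, using one instrument and no propensity model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear regression with $p\ge n$ covariates, $s$ of them active, when the probability of observing the response is an unknown function of the response and of all covariates but one. The excluded covariate, called the instrument, is continuous and has a coefficient bounded away from zero. It is independent of the error given the other covariates, and its conditional law is estimated with error $\xi$. We assume that the other covariates are sub-Gaussian, the coefficients are bounded in norm, and the design of the respondents is nondegenerate. The error is either independent of the covariates or conditionally symmetric, and it needs no moments. We weight the complete cases by the inverse density of the instrument and fit a reverse modal regression by SCAD thresholding. The estimation error is of order $\sqrt{s\log p/n}+\xi$ once this quantity is small. If also $s\le\sqrt n$ and $\sqrt s\,\xi$ is small, the active set is recovered exactly when the nonzero coefficients exceed a constant multiple of $\sqrt{\log p/n}+\xi$. For $2\le s\le\sqrt p$, both orders are minimax optimal, including the term $\xi$. The instrument may be unknown if the error density has bounded variation and the strong valid instruments outnumber the invalid covariates.

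**Keywords:** variable selection; ultrahigh-dimensional data; nonignorable missing response; nonresponse instrument; modal regression; minimax rate

## 1. Introduction

When covariates far outnumber observations, a linear model is usually fitted by screening [1] and penalization [2]. Both steps can be biased if the chance of observing the response depends on the response itself. Such nonresponse is called nonignorable. A standard way to restore identifiability is a nonresponse instrument, that is, a covariate which predicts the response but does not enter the propensity score.

One line of work models the propensity score and weights by its inverse. Wang et al. [3] used a parametric model, and Shao and Wang [4] a semiparametric one. Xiao and Shi [5] carried this approach to ultrahigh dimensions by combining screening with SCAD-penalized modal regression [6]. They state sure screening, sparsity, and the rate $n^{-r/(2r+1)}+a_n$, where $a_n$ is a penalty term and the index $r$ is not specified. They assume a sparse semiparametric propensity score, an estimate of it that converges uniformly at a polynomial rate, and a sub-Gaussian response. Their screening proof covers $\log p=O(n^b)$ with $b<1/3$.

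A second line leaves the propensity score free. Tang et al. [7], Zhao and Shao [8] and Zhao and Ma [9] do so with an instrument and an estimate of the covariate law, and Chen and Shao [10] also search for the instrument. These papers need a parametric law for the response and a fixed dimension. The review [11] names the ultrahigh-dimensional extension as a remaining challenge. In high dimensions, Zhao et al. [12] proved selection consistency without an instrument. They require a propensity score that factors into a function of the response and a function of the covariates, and a sub-exponential response, and they estimate the coefficients only up to scale. Kouridakis et al. [13] treat unknown truncation on the response alone, with Gaussian errors and a sample size polynomial in $p$.

In this paper both the propensity score and the error law are nonparametric, and the dimension is ultrahigh. The propensity score may depend on the response and on $p-1$ covariates, with no sparsity or smoothness, and it is never estimated. We estimate instead the conditional law of the instrument, which involves no missing data. Let $\xi$ be the error of that estimate.

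Under Assumptions A1–A5 of Section 3, our contributions are as follows.

1. An explicit algorithm started at zero has error of order $\sqrt{s\log p/n}+\xi$ whenever this is small. Thus $\log p=o(n)$ suffices for fixed $s$ and $\xi\to0$.
2. If $s\le\sqrt n$ and $\sqrt s\,\xi$ is small, it recovers the active set from signals of order $\sqrt{\log p/n}+\xi$ and reproduces the oracle estimator. Its rate is then $n^{-1/2}$ if $s$ is fixed, $\log p\le\sqrt n$ and $\xi=O(n^{-1/2})$.
3. For $2\le s\le\sqrt p$, no procedure improves the error bound in item 1 or the signal threshold in item 2 by more than a constant factor.
4. If the error density has bounded variation, the instrument need not be known under a majority condition. That condition cannot be weakened to a tie.

To our knowledge, these are the first optimal rates for this model. Our assumptions and those of [5] are not nested. We remove the propensity model and all moment conditions on the error, and we add conditions on the instrument, the design and the form of the error. Item 3 shows that the main addition, an estimable law for the instrument, cannot be dropped.

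Several ingredients are borrowed. Weighting by the inverse density of one regressor is Lewbel's special regressor device, used for selection and truncation models in [14, 15]. Our cell weights are related to the ordered data weights of [16]. That nonresponse leaves the law of the instrument given the other variables unchanged is the basis of [7, 8]. The decreasing thresholds follow Ndaoud [17], and local convexity of redescending losses was exploited by Loh [18]. The lower bound in $\xi$ uses the random cells of Robins and Ritov [19], in the spirit of [20]. Majority rules and medians come from the literature on invalid instruments [21, 22].

Section 2 describes the procedure and Section 3 states its properties. Section 4 covers tuning and cost, Section 5 gives an example, and Section 6 concludes. The proofs are in the Appendix.

## 2. Variable selection procedure

### 2.1. Reverse modal regression with nonignorable nonresponse

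Consider $n$ independent copies of $(X,\delta,\delta Y)$, where $\delta$ indicates that $Y$ is observed and

$$Y=X^T\beta+\varepsilon=\gamma Z+\alpha^TU+\varepsilon. \tag{2.1}$$

Here $X=(Z,U^T)^T\in\mathbb R^p$, the scalar $Z$ is the instrument, and $\beta=(\gamma,\alpha^T)^T$. Put $A_0=\{j:\beta_j\ne0\}$, $s=|A_0|$ and $\lambda=\sqrt{\log p/n}$. Throughout, $p\ge n\ge3$. We assume

$$P(\delta=1\mid X,Y)=\pi(U,Y),\qquad \varepsilon\perp Z\mid U. \tag{2.2}$$

Let $\nu$ be the measure obtained from the joint law of $(U,Z,\varepsilon,Y,\delta)$ by replacing the conditional law of $Z$ given $U$ with Lebesgue measure. The true law has density $q(z\mid u)$ with respect to $\nu$, where $q(z\mid u)$ is the conditional density of $Z$. For fixed $(U,\varepsilon)$, substitute $y=\gamma z+\alpha^TU+\varepsilon$. For $\gamma\neq0$ and integrable $H$ this gives

$$\int\delta H(Z,U,Y)\,d\nu=\frac1{|\gamma|}\int E\Big\{\pi(U,y)\,H\Big(\frac{y-\alpha^TU-\varepsilon}{\gamma},U,y\Big)\Big\}dy. \tag{2.3}$$

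So under $\nu$ the error is independent of $(Y,\delta)$ given $U$. A regression of $Z$ on $W=(1,Y,U^T)^T$ among the respondents, weighted by $1/q$, is therefore free of selection bias for every $\pi$.

The weights $1/q$ are unbounded, and a compactly supported kernel removes this difficulty. Fix an even $C^2$ function $\omega:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. For a bandwidth $h$, let

$$\psi_h(x)=x\,\omega(x/h),\qquad \chi(v,t)=\omega(t/h)\,\psi_h(t-v).$$

Then $\chi(v,t)=0$ whenever $|v|\ge4h$. Let $\hat m(U)$ be a fitted center of $Z$, and put $V_i=Z_i-\hat m(U_i)$. Let $\tilde\delta_i=\delta_i1\{|Y_i|\le K\}$ for a constant $K$. With weights $a_i$ defined below, the loss is

$$L_n(\theta)=\sum_{i=1}^na_i\tilde\delta_i\int_0^{W_i^T\theta-\hat m(U_i)}\chi(V_i,t)\,dt,\qquad\theta=(\theta_1,\theta_2,\theta_U^T)^T\in\mathbb R^{p+1}. \tag{2.4}$$

If $|W_i^T\theta-\hat m(U_i)|\le h$, the integral equals $-\phi_h(Z_i-W_i^T\theta)$ plus a term free of $\theta$, where $\phi_h(x)=\int_{|x|}^\infty\psi_h$. Thus (2.4) is a trimmed modal regression loss with kernel $\phi_h$. We write $G_n$ and $J_n$ for its gradient and Hessian.

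### 2.2. Estimation of the weights

The function $\hat m$, and $\hat q$ below, are computed from an independent sample of covariates, for instance one half of the data. All probabilities are conditional on that sample. We set $a_i=0$ when $|V_i|>4h$. Otherwise we use one of two rules.

(a) *Location model.* Suppose that $Z=m(U)+\eta$, with $\eta$ independent of $U$ and of unknown density. Divide $[-4h,4h]$ into $N=\lceil c_1/\lambda^2\rceil$ cells $B_k$ of equal length $b$. If $n_k$ of the $V_i$ fall in $B_k$, each receives the weight $a_i=b/n_k$.

(b) *General design.* Given an estimate $\hat q$ of $q$, take $a_i=1/\{n\hat q(Z_i\mid U_i)\}$.

### 2.3. SCAD thresholding

Let $\mathcal T_\tau$ be the SCAD thresholding rule of [2] with shape parameter $3.7$. We use only the following properties:

$$|\mathcal T_\tau(x)|\le|x|,\quad|\mathcal T_\tau(x)-x|\le\tau,\quad\mathcal T_\tau(x)=0\text{ if }|x|\le\tau,\quad\mathcal T_\tau(x)=x\text{ if }|x|>3.7\tau. \tag{2.5}$$

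On vectors, $\mathcal T_\tau$ acts on the coordinates of $\theta_U$ and leaves $\theta_1,\theta_2$ unchanged. Let $\Pi$ be the projection onto $\Theta=\{\|\theta\|\le R\}$. Starting from $\theta^{(0)}=0$, iterate

$$\theta^{(l+1)}=\Pi\,\mathcal T_{\tau_{l+1}}\{\theta^{(l)}-\kappa G_n(\theta^{(l)})\},\qquad\tau_l=\max(\tau,R\rho^l). \tag{2.6}$$

Let $\hat\theta$ be the iterate after $\lceil C_2\log n\rceil$ steps. The estimator is

$$\hat\beta=(1,-\hat\theta_U^T)^T/\hat\theta_2, \tag{2.7}$$

with $\hat\beta=0$ if $\hat\theta_2=0$. The oracle estimator $\hat\beta^o$ is obtained through (2.7) from the minimizer $\theta^o$ of $L_n$ over those $\theta\in\Theta$ that vanish at the inactive covariates.

### 2.4. Unknown instrument

If the instrument is unknown, we proceed in three steps.

1. Run (2.6) with $Z=X_j$ and $U=X_{-j}$ for every $j$. Retain $j$ if $\|\hat\theta\|_0<k_0$ and $J_n(\hat\theta)_{11}\ge\mu$, where $k_0$ and $\mu$ are given in Section 4.
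2. For each retained $j$, run (2.6) again with a second set of tuning constants, obtaining $\hat\beta^{(j)}$.
3. Report the coordinatewise median $\hat\beta^{\rm med}$ of these $\hat\beta^{(j)}$.

## 3. Theoretical properties

Fix $K\ge1$, $\gamma_0>0$, a nonincreasing function $\bar F$ with $\bar F(t)\to0$ as $t\to\infty$, and a positive nonincreasing function $\underline q$. We call these the model constants. The letters $c,C$ denote positive numbers that depend only on them and on $\omega$. Write $w_y=(1,y,U^T)^T$.

**A1:** $\|\beta\|\le K$, $|\gamma|\ge\gamma_0$, and $E\exp\{(\mathbf v^TU)^2/K^2\}\le2$ for every unit vector $\mathbf v$.

**A2:** Condition (2.2) holds for some measurable $\pi$.

**A3:** $P(|\varepsilon|>t)\le\bar F(t)$ for $t>0$. Either $\varepsilon$ is independent of $U$, or its conditional law given $U$ is symmetric about zero.

**A4:** $\Sigma_\pi:=\int_{-K}^KE\{\pi(U,y)w_yw_y^T\}\,dy\succeq K^{-1}I$.

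**A5:** $E\hat m(U)^2\le K^2$, and the condition matching the rule of Section 2.2 holds.

- (a) The density $q$ of $\eta$ is $K$-Lipschitz, $\underline q(|t|)\le q(t)\le K$, and $E\{\hat m(U)-m(U)\}^2\le\xi^2$.
- (b) $\hat q(z\mid u)\ge\underline q(|z-\hat m(u)|)$ and $E\int\{\hat q(z\mid U)-q(z\mid U)\}^2dz\le\xi^2$.

Every fixed error law satisfies the tail bound in A3 for some $\bar F$, so Cauchy errors are allowed. Only A2 and A4 restrict $\pi$, which may be discontinuous and may vanish on large sets.

For centered Gaussian $U$ whose covariance eigenvalues are bounded above and away from zero, A4 holds with a large enough $K$ whenever

$$P\Big\{\inf_{|y|\le1}\pi(U,y)\ge\pi_0\Big\}\ge1/4\quad\text{for a constant }\pi_0>0. \tag{3.1}$$

Indeed, $\int_{-1}^1(\mathbf v^Tw_y)^2dy=2(v_1+\mathbf v_U^TU)^2+2v_2^2/3$. By Gaussian anticoncentration, this exceeds a constant multiple of $\|\mathbf v\|^2$ with probability at least $7/8$.

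**Theorem 1.** *Suppose that A1–A5 hold. There are tuning constants $h,R,c_1,\kappa,\rho,C_2$ and a constant $C_0$, depending only on the model constants and $\omega$, with the following property. If $\tau\ge C_0\lambda$ and $\sqrt s\,\tau+\xi\le c$, then with probability at least $1-Cp^{-3}$,*

$$\|\hat\beta-\beta\|\le C(\sqrt s\,\tau+\xi),\qquad\|\hat\beta\|_0\le C(s+\xi^2/\tau^2).$$

The choice $\tau=C_0\lambda$ gives the rate $\sqrt{s\log p/n}+\xi$ without knowledge of $s$. No condition on marginal correlations is needed, and the coefficients in $\alpha$ may be arbitrarily small.

**Theorem 2.** *In addition to the conditions of Theorem 1, suppose that $s\le\sqrt n$, $\tau\ge C_0(\lambda+\xi)$ and $\min_{j\in A_0}|\beta_j|\ge C_1\tau$, for a large enough constant $C_1$. Then with probability at least $1-Cp^{-3}$,*

$$\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta),\qquad\|\hat\beta-\hat\beta^o\|\le1/n.$$

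*Moreover, as $n\to\infty$,*

$$\|\hat\beta-\beta\|=O_p\Big(\sqrt{\frac sn}+\frac{\log p}n+\xi\Big).$$

In particular, the selected set equals $A_0$. For fixed $s$, $\log p\le\sqrt n$ and $\xi=O(n^{-1/2})$, the rate is $n^{-1/2}$. This is faster than the rate $n^{-r/(2r+1)}$ of [5] for every $r>0$.

Let $\mathcal P(s,\xi)$ be the class of laws with at most $s$ nonzero coefficients that satisfy A1–A4 and A5(a) with $\hat m=0$.

**Theorem 3.** *There are model constants and absolute constants $c,p_0>0$ with the following property. Let $p\ge p_0$, $2\le s\le\sqrt p$, $\sqrt s\,\lambda\le1$ and $0\le\xi\le1$. Every estimator $\tilde\beta$ satisfies*

$$\sup_{\mathcal P(s,\xi)}P\{\|\tilde\beta-\beta\|\ge c(\sqrt s\,\lambda+\xi)\}\ge1/3.$$

*Every selected set $\tilde A$ satisfies $\sup P(\tilde A\ne A_0)\ge1/3$, where the supremum is over the laws in $\mathcal P(s,\xi)$ with $\min_{j\in A_0}|\beta_j|\ge c(\lambda+\xi)$.*

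The bounds persist for any model constants that enlarge the class. The terms in $\lambda$ are the classical complete-data ones [23], and the term $\xi$ is the new part. Theorems 1–3 together show that arbitrary nonresponse costs only a constant factor when $\xi=O(\lambda)$. They also show that uniformly consistent estimation is impossible if $\xi$ stays bounded away from zero.

Finally, let $\mathcal R$ be an unknown set of covariates that may be invalid as instruments. The main case is $\pi=\pi(X_{\mathcal R},Y)$, as in [5].

**Theorem 4.** *Suppose that for each $j\notin\mathcal R$ the split $(X_j,X_{-j})$ satisfies A1–A5, except for $|\gamma|\ge\gamma_0$, with common model constants and a common $\xi$. Suppose also that, for these $j$, the error has a conditional density given $X_{-j}$ with total variation at most $K$, and that*

$$\#\{j\notin\mathcal R:|\beta_j|\ge\gamma_0\}>|\mathcal R|. \tag{3.2}$$

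*For suitable constants and under the respective conditions on $s,\tau,\xi$ and $\beta$, the estimator $\hat\beta^{\rm med}$ satisfies the error bound of Theorem 1, and the sign recovery and $O_p$ rate of Theorem 2. The failure probability $Cp^{-3}$ becomes $Cp^{-2}$. If equality is allowed in (3.2), then for each value of $|\mathcal R|\ge1$ with $2|\mathcal R|\le p$ there are model constants for which $A_0$ is not identifiable.*

## 4. Algorithm

### 4.1. Selection of bandwidth and tuning parameters

The proofs fix the constants in the following order.

1. Take $R=c_Rh$ with $c_R$ small, and then take $h$ large (Lemma 1). This gives the curvature bounds $\mu=1/(4K^2)$ and $\Lambda\ge4\mu$.
2. Take $c_1$ small (Lemma 2), and $k_0=\lfloor c_2/\lambda^2\rfloor$ with $c_2$ small (Lemma 3).
3. Put $\kappa=1/\Lambda$ and $\rho=(1-\mu/\Lambda)^{1/4}$, and take $C_0\geq1$, $C_1$ and $C_2$ large.

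The bandwidth does not change with $n$. The constant $c$ in Theorem 1 is chosen last. The second step of Section 2.4 uses the same recipe with $\gamma_0$ replaced by the constant $\gamma_1$ from the proof of Theorem 4.

### 4.2. Computational cost

Given $\hat m(U_i)$ and the weights, one iteration takes $O(np)$ arithmetic operations and evaluations of $\omega$. The total is $O(np\log n)$ for a known instrument and $O(np^2\log n)$ otherwise.

## 5. An example

The simulation design of [5] satisfies our assumptions. There $X$ is Gaussian with covariances $0.5^{|j-k|}$, and $\beta=(5,4,0,\dots,0,5,5)^T$. The error is normal, $t(3)$ or a normal scale mixture. The propensity score is a positive continuous function of $(X_2,X_3,Y)$, so (3.1) holds. The covariates $X_1,X_{p-1},X_p$ are strong valid instruments and $\mathcal R=\{2,3\}$, so (3.2) holds.

Each $X_j$ follows the location model with a linear $m$ that has at most two nonzero coefficients, each at least $0.4$. For a Gaussian design with eigenvalues bounded above and away from zero, the Lasso estimates a fixed number of nonzero coefficients with Euclidean error $O(\lambda)$, with probability at least $1-Cp^{-2}$ [24, 25]. Hence $\xi=O(\lambda)$ for all $j$ at once, and Theorem 4 gives exact selection when $\log p=o(n)$.

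Now take $Z=X_1$ as known. Thresholding the Lasso fit of $m$ at $0.2$ and refitting by least squares gives $\xi=O_p(n^{-1/2})$. Theorem 2 then yields $\|\hat\beta-\beta\|=O_p(n^{-1/2})$ for $\log p\le\sqrt n$.

## 6. Conclusions

One strong continuous instrument with an estimable conditional law permits variable selection at optimal rates under A1–A5, with no model for the propensity score and no moments of the error.

The results concern rates. The tuning uses the model constants, and the constants in the bounds grow with $1/\underline q(4h)$, which is large for a Gaussian instrument. We have not run numerical experiments. Data-driven tuning, confidence intervals, and discrete or weak instruments are not treated here.

## References

1. J. Fan, J. Lv, Sure independence screening for ultrahigh dimensional feature space, *J. R. Stat. Soc. B*, **70** (2008), 849–911.
2. J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, *J. Am. Stat. Assoc.*, **96** (2001), 1348–1360.
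3. S. Wang, J. Shao, J. Kim, An instrumental variable approach for identification and estimation with nonignorable nonresponse, *Stat. Sin.*, **24** (2014), 1097–1116.
4. J. Shao, L. Wang, Semiparametric inverse propensity weighting for nonignorable missing data, *Biometrika*, **103** (2016), 175–187.
5. Y. Xiao, Y. Shi, Robust variable selection for ultrahigh-dimensional linear models with nonignorable missing response, *Electron. Res. Arch.*, **33** (2025), 4816–4836.
6. W. Yao, B. Lindsay, R. Li, Local modal regression, *J. Nonparametr. Stat.*, **24** (2012), 647–663.
7. G. Tang, R. Little, T. Raghunathan, Analysis of multivariate missing data with nonignorable nonresponse, *Biometrika*, **90** (2003), 747–764.
8. J. Zhao, J. Shao, Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data, *J. Am. Stat. Assoc.*, **110** (2015), 1577–1590.
9. J. Zhao, Y. Ma, A versatile estimation procedure without estimating the nonignorable missingness mechanism, *J. Am. Stat. Assoc.*, **117** (2022), 1916–1930.
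10. J. Chen, J. Shao, Instrument, variable and model selection with nonignorable nonresponse, arXiv:2509.12557.
11. Y. Zhao, A review of statistical methods for handling nonignorable missing data using instrument approach, arXiv:2509.14520.
12. J. Zhao, Y. Yang, Y. Ning, Penalized pairwise pseudo likelihood for variable selection with nonignorable missing data, *Stat. Sin.*, **28** (2018), 2125–2148.
13. A. Kouridakis, A. Mehrotra, A. Kalavasis, C. Caramanis, Linear regression with unknown truncation beyond Gaussian features, arXiv:2602.12534.
14. A. Lewbel, Endogenous selection or treatment model estimation, *J. Econom.*, **141** (2007), 777–806.
15. S. Khan, A. Lewbel, Weighted and two-stage least squares estimation of semiparametric truncated regression models, *Econom. Theory*, **23** (2007), 309–347.
16. A. Lewbel, S. Schennach, A simple ordered data estimator for inverse density weighted expectations, *J. Econom.*, **136** (2007), 189–211.
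17. M. Ndaoud, Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach, arXiv:2008.12236.
18. P. Loh, Statistical consistency and asymptotic normality for high-dimensional robust M-estimators, *Ann. Statist.*, **45** (2017), 866–896.
19. J. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, *Stat. Med.*, **16** (1997), 285–319.
20. S. Balakrishnan, E. Kennedy, L. Wasserman, The fundamental limits of structure-agnostic functional estimation, arXiv:2305.04116.
21. C. Han, Detecting invalid instruments using $L_1$-GMM, *Econ. Lett.*, **101** (2008), 285–287.
22. H. Kang, A. Zhang, T. Cai, D. Small, Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization, *J. Am. Stat. Assoc.*, **111** (2016), 132–144.
23. G. Raskutti, M. Wainwright, B. Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls, *IEEE Trans. Inf. Theory*, **57** (2011), 6976–6994.
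24. P. Bickel, Y. Ritov, A. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, *Ann. Statist.*, **37** (2009), 1705–1732.
25. G. Raskutti, M. Wainwright, B. Yu, Restricted eigenvalue properties for correlated Gaussian designs, *J. Mach. Learn. Res.*, **11** (2010), 2241–2259.
26. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

## Appendix: Proofs of theorems

Write $\bar\xi=\xi+\lambda^2$. In the upper bounds we assume $\lambda+\xi\le c$, as the hypotheses of Theorem 1 allow.

Let $\chi_t=\partial\chi/\partial t$. We have $|\chi|\le2h$, and $|\chi_t|$ is bounded by a constant that depends only on $\omega$. Also $\partial\chi_t/\partial t$ is bounded, and $\chi_t(v,t)=1$ when $|t|\le h$ and $|t-v|\le h$. Define

$$G(\theta)=\int\tilde\delta\,\chi\,W\,d\nu,\qquad J(\theta)=\int\tilde\delta\,\chi_t\,WW^Td\nu,$$

where $\chi$ and $\chi_t$ are evaluated at $(V,W^T\theta-\hat m(U))$.

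The integrands vanish outside the window $\mathcal W=\{|V|\le4h\}$. On $\mathcal W$, the measure $\nu$ has $U$-marginal $8hP_U$, and $|Y|\le K$ when $\tilde\delta=1$. Hence A1 gives

$$\|J(\theta)\|\le C,\qquad\|J(\theta)-J(\theta')\|\le C\|\theta-\theta'\|. \tag{A.1}$$

**Lemma 1.** *For small $c_R$ and large $h$, there is $t_0$ such that $\theta^*=(t_0,1/\gamma,-\alpha^T/\gamma)^T$ satisfies $\|\theta^*\|\le R/2$ and $G(\theta^*)=0$. Moreover $2\mu I\preceq J(\theta)\preceq(\Lambda/2)I$ on $\Theta$, for a constant $\Lambda$.*

*Proof.* Take $c_R\le1$. We first find $|t_0|\le R/4$ with

$$E\{\psi_h(t_0+\varepsilon/\gamma)\mid U\}=0. \tag{A.2}$$

In the symmetric case take $t_0=0$. In the independent case put $f=\bar F(\gamma_0R/8)$. Then

$$E\psi_h(R/4+\varepsilon/\gamma)\ge(1-f)R/8-2hf,$$

which is positive for fixed $c_R$ and large $h$. Likewise the expectation at $-R/4$ is negative, and continuity gives $t_0$. For large $h$ we have $\|\theta^*\|\le R/4+(1+K)/\gamma_0\le R/2$.

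After the substitution in (2.3), $W^T\theta^*-Z$ becomes $t_0+\varepsilon/\gamma$. The other factors in $G(\theta^*)$ depend only on $(U,y)$. So (A.2) gives $G(\theta^*)=0$.

By (2.3) again, $|\gamma|J(\theta)=\int_{-K}^KE\{\pi(U,y)\chi_tw_yw_y^T\}dy$. Here $\chi_t=1$ unless

$$|w_y^T\theta-\hat m(U)|>h\quad\text{or}\quad|w_y^T(\theta-\theta^*)+t_0+\varepsilon/\gamma|>h.$$

For $\theta\in\Theta$ and $|y|\le K$, Chebyshev's inequality bounds the probability of this event by

$$\epsilon=C_K(c_R^2+h^{-2})+\bar F(\gamma_0h/2),$$

where $C_K$ depends only on $K$. The Cauchy–Schwarz inequality and A1 give $\||\gamma|J(\theta)-\Sigma_\pi\|\le C_K'\sqrt\epsilon$, with $C_K'$ depending only on $K$ and $\omega$. Choose $c_R$ and then $h$ so that this is at most $1/(2K)$. Then A4 and $|\gamma|\le K$ give $J(\theta)\succeq(2K^2)^{-1}I=2\mu I$. The upper bound follows from (A.1). □

Call a function $H$ of one observation *admissible* if it vanishes outside $\mathcal W$ and $|H|\le A(U)$ for a function $A$ with $E\exp\{A(U)/C\}\le2$. For $\|\mathbf v\|\le C$, both $\tilde\delta\chi\,\mathbf v^TW$ and $\tilde\delta\chi_t(\mathbf v^TW)^2$ are admissible.

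**Lemma 2.** *There are a nonrandom function $\varpi$ and an event $\mathcal E$ with $P(\mathcal E^c)\le p^{-4}$ on which $0\le a_i\le C/n$ for all $i$. For each admissible $H$ and $1\le t\le n$,*

$$P\Big(\mathcal E\cap\Big\{\Big|\sum_ia_iH_i-\int H\varpi\,d\nu\Big|>C\sqrt{t/n}\Big\}\Big)\le2e^{-t},\qquad\Big|\int H(\varpi-1)\,d\nu\Big|\le C\bar\xi. \tag{A.3}$$

*Proof.* We use Bernstein's inequality [26, Section 2.8] in this form: an average of $n$ independent variables with bounded sub-exponential norms is within $C(\sqrt{t/n}+t/n)$ of its mean with probability at least $1-2e^{-t}$. For the second bound in (A.3), the Cauchy–Schwarz inequality shows that it suffices to prove $\int_{\mathcal W}(\varpi-1)^2d\nu\le C\bar\xi^2$.

In case (b), take $\varpi=q/\hat q$ and let $\mathcal E$ be the whole sample space. The variables $na_iH_i$ are independent with mean $\int H\varpi\,d\nu$, and $na_i\le1/\underline q(4h)$. Also $\int_{\mathcal W}(\varpi-1)^2d\nu\le\xi^2/\underline q(4h)^2$. Both bounds follow.

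In case (a), put $d=\hat m-m$ and $P_k=P(V\in B_k)$. Given $U=u$, the density of $V$ is $q(v+d(u))$. By the Lipschitz condition, $P_k/b\ge\underline q(4h)-K\xi\ge\underline q(4h)/2$, and for $v\in B_k$,

$$|q(v+d(u))-P_k/b|\le K\{b+\xi+|d(u)|\}.$$

Set $\varpi=b\,q(v+d(u))/P_k$ for $v\in B_k$. Since $4h\lambda^2/c_1\le b\le8h\lambda^2/c_1$, we get $|\varpi-1|\le C\{\bar\xi+|d(u)|\}$. This gives the required square integral.

For small $c_1$ we have $N\le p$ and $nP_k\ge40\log p$. Let $\mathcal E=\{n_k\ge nP_k/2\text{ for all }k\}$. Chernoff's bound gives $P(\mathcal E^c)\le N\max_ke^{-nP_k/8}\le p^{-4}$, and $a_i\le C/n$ on $\mathcal E$.

Now condition on the cell, if any, that contains each $V_i$. This fixes the weights and determines whether $\mathcal E$ occurs, and the observations remain independent. Given $V\in B_k$, the law of $U$ has density at most $Kb/P_k\le C$ with respect to $P_U$. So the $H_i$ still have bounded sub-exponential norms. On $\mathcal E$, the conditional mean of $\sum_ia_iH_i$ is

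$$\sum_kb\,E(H\mid V\in B_k)=\int H\varpi\,d\nu.$$

Bernstein's inequality completes the proof. □

**Lemma 3.** *For small $c_2$, the following holds with probability at least $1-Cp^{-3}$. For every index set $T$ with $|T|\le k_0$ and every $\theta\in\Theta$ supported in $T$,*

$$\|\{J_n(\theta)-J(\theta)\}_{TT}\|\le C(\sqrt{|T|}\,\lambda+\bar\xi)\le\mu/2. \tag{A.4}$$

*This statement does not use $|\gamma|\ge\gamma_0$.*

*Proof.* Fix $k\le k_0$. For each $T$ of size $k$, take an $n^{-2}$-net of the points of $\Theta$ supported in $T$, and a $1/4$-net of the unit vectors $\mathbf v$ supported in $T$. There are at most $p^{Ck}$ triples $(T,\theta,\mathbf v)$.

Apply (A.3) to $H=\tilde\delta\chi_t(\mathbf v^TW)^2$ with $t=(C+5)k\log p$, which is at most $n$ for small $c_2$. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on a $1/4$-net. A union bound over the triples and over $k$ therefore proves the first inequality at the net points.

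With probability at least $1-p^{-3}$, all $|U_{ij}|\le C\sqrt{\log p}$. Then $\|W_{i,T}\|^2\le Ck\log p\le Cn$ whenever $\tilde\delta_i=1$. On $\mathcal E$, the map $J_n(\cdot)_{TT}$ is thus $Cn^{3/2}$-Lipschitz on vectors supported in $T$. With (A.1), passing from the net to all $\theta$ costs at most $Cn^{-1/2}\le C\lambda$. The second inequality holds for small $c_2$ and $\bar\xi$. □

By Lemmas 1 and 3, the eigenvalues of $J_n(\theta)_{TT}$ lie in $[\mu,\Lambda]$. Integrating along a segment gives, for $\theta,\theta'\in\Theta$ supported in a set $T$ with $|T|\le k_0$,

$$\|[\theta-\theta'-\kappa\{G_n(\theta)-G_n(\theta')\}]_T\|\le\rho^4\|\theta-\theta'\|. \tag{A.5}$$

Next write $G_n(\theta^*)=\bar G+g_n$, where $\bar G$ is $G(\theta^*)$ computed with $\varpi\,d\nu$ in place of $d\nu$. Since $G(\theta^*)=0$, the second bound in (A.3) gives $\|\bar G\|\le C\bar\xi$. The first bound, with $t=5\log p$, gives

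$$|\mathbf v^Tg_n|\le C\lambda \tag{A.6}$$

with probability at least $1-Cp^{-3}$, simultaneously for any fixed family of $O(p)$ vectors with $\|\mathbf v\|\le C$. In particular $\|g_n\|_\infty\le C\lambda$.

Let $S$ consist of the first two coordinates and the support of $\theta_U^*$, so that $|S|=s+1$. We work on the intersection of the events above.

**Proof of Theorem 1.** Take $C_0$ so large that $\kappa\|g_n\|_\infty\le(1-\rho^2)\tau$. Note that $\rho^2\ge1/2$. Put

$$A=\frac2{1-\rho},\qquad\sigma_l=\sqrt{s+1}\,\tau_l+\kappa\|\bar G\|,\qquad k_1=\lfloor k_0/3\rfloor.$$

Then $\rho\sigma_l\le\sigma_{l+1}$, and $|S|\le k_1$ for small $c$. We show by induction that

$$\|\theta^{(l)}-\theta^*\|\le A\sigma_l,\qquad|\operatorname{supp}(\theta^{(l)})\setminus S|<k_1. \tag{A.7}$$

This holds at $l=0$ because $\tau_0\ge R$. Assume it at $l$, and write

$$x=\theta^{(l)}-\kappa G_n(\theta^{(l)})=\theta^*+e-\kappa g_n,$$

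where

$$e=\theta^{(l)}-\theta^*-\kappa\{G_n(\theta^{(l)})-G_n(\theta^*)\}-\kappa\bar G.$$

Let $F=\{j\notin S:|x_j|>\tau_{l+1}\}$. For $j\in F$ we have $|e_j|\ge\rho^2|x_j|\ge\rho^2\tau_{l+1}$.

Take any $F'\subseteq F$ with $|F'|\le k_1$. Applying (A.5) with $T=S\cup\operatorname{supp}(\theta^{(l)})\cup F'$ gives

$$\|e_{S\cup F'}\|\le\rho^3A\sigma_{l+1}+\kappa\|\bar G\|. \tag{A.8}$$

Hence $|F'|\le C\sigma_{l+1}^2/\tau_{l+1}^2\le C(s+\bar\xi^2/\tau^2)$. This is less than $k_1$, because $s\lambda^2+\bar\xi^2$ is small. So $|F|<k_1$, and both bounds hold with $F'=F$.

By (2.5), the error of $\mathcal T_{\tau_{l+1}}(x)$ in coordinate $j$ is at most $\rho^{-2}|e_j|$ for $j\in F$. It is at most $|e_j|+2\tau_{l+1}$ for $j\in S$, and it is zero elsewhere. Thus (A.8) yields

$$\|\mathcal T_{\tau_{l+1}}(x)-\theta^*\|\le\rho^{-2}\|e_{S\cup F}\|+2\sqrt{s+1}\,\tau_{l+1}\le(\rho A+2)\sigma_{l+1}=A\sigma_{l+1}.$$

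The projection $\Pi$ preserves the support and does not increase the distance to $\theta^*\in\Theta$. This proves (A.7).

Since $\tau\ge n^{-1/2}$, we have $\tau_l=\tau$ from some index $l_1=O(\log n)$ onward. Also $\bar\xi\le\xi+\tau$. Therefore

$$\|\hat\theta-\theta^*\|\le C(\sqrt s\,\tau+\xi),\qquad\|\hat\theta\|_0\le C(s+\xi^2/\tau^2).$$

Finally $|\theta_2^*|\ge1/K$, so the map (2.7) is Lipschitz within distance $1/(2K)$ of $\theta^*$. It sends $\theta^*$ to $\beta$, and the theorem follows. □

**Proof of Theorem 2.** We first study the oracle. Let $\Delta=\theta^o-\theta^*$. The loss is $\mu$-strongly convex on the points of $\Theta$ supported in $S$. The optimality condition for $\theta^o$ therefore gives $\mu\|\Delta\|\le\|G_n(\theta^*)_S\|$.

Apply (A.3) on a $1/2$-net of the unit sphere of $\mathbb R^S$, which has at most $5^{s+1}$ points. For $1\le t\le5\log p$, outside a further event of probability $2e^{-t}$,

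$$\|\Delta\|\le C\{\sqrt{(s+t)/n}+\bar\xi\}. \tag{A.9}$$

Take $t=5\log p$. Then $\theta^o$ is interior to $\Theta$, so $G_n(\theta^o)_S=0$.

Put $J^*=J(\theta^*)$ and $r_n=G_n(\theta^o)-G_n(\theta^*)-J^*\Delta$. For any $T=S\cup\{j\}$, the bounds (A.1), (A.4) and (A.9) give

$$\|(r_n)_T\|\le C(\sqrt s\,\lambda+\bar\xi)(\sqrt{s/n}+\lambda+\bar\xi)\le C(\lambda+\xi).$$

The last step uses $s\le\sqrt n$. Now

$$\Delta_S=-(J^*_{SS})^{-1}\{G_n(\theta^*)+r_n\}_S,\qquad G_n(\theta^o)_j=\{G_n(\theta^*)+r_n\}_j+J^*_{jS}\Delta_S.$$

So each $\Delta_j$ and each $G_n(\theta^o)_j$ equals $\mathbf v^Tg_n+O(\lambda+\xi)$ for a nonrandom $\mathbf v$ with $\|\mathbf v\|\le C$. By (A.6),

$$\|\Delta\|_\infty+\|G_n(\theta^o)\|_\infty\le C(\lambda+\xi).$$

For large $C_0$ we obtain $\kappa\|G_n(\theta^o)\|_\infty\le(1-\rho^2)\tau$. For large $C_1$, every thresholded coordinate $j\in S$ satisfies

$$|\theta_j^o|\ge\{3.7+(1-\rho^2)^{-1}\}\tau,\qquad\operatorname{sign}(\theta^o_j)=\operatorname{sign}(\theta^*_j). \tag{A.10}$$

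We next show that the iterates converge to $\theta^o$. For $l\ge l_1$, write

$$x=\theta^{(l)}-\kappa G_n(\theta^{(l)})=\theta^o+e-\kappa G_n(\theta^o),$$

where now $e=\theta^{(l)}-\theta^o-\kappa\{G_n(\theta^{(l)})-G_n(\theta^o)\}$. Let $F$ be as in the previous proof, so that $|F|<k_1$.

For $j\in F$ we again have $|\mathcal T_\tau(x)_j|\le\rho^{-2}|e_j|$. For $j\in S$ we have $x_j=\theta_j^o+e_j$, and the error is $|e_j|$ unless thresholding changes $x_j$. If it does, then $|x_j|\le3.7\tau$, and (A.10) gives $\tau\le(1-\rho^2)|e_j|$. The error is then at most

$$|e_j|+\tau\le(2-\rho^2)|e_j|\le\rho^{-2}|e_j|.$$

Together with (A.5), these bounds give

$$\|\theta^{(l+1)}-\theta^o\|\le\rho^{-2}\|e_{S\cup F}\|\le\rho^2\|\theta^{(l)}-\theta^o\|.$$

After $O(\log n)$ more steps the distance is at most $c/n\le\tau$. From then on, (A.5) gives $|x_j|\le\rho^4\tau+(1-\rho^2)\tau\le\tau$ for each $j\notin S$. The later iterates are therefore supported in $S$. By (A.10) and $|\theta_2^*|\ge1/K$, they have the signs of $\theta^*$ in all coordinates but the first.

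Applying (2.7) proves the first two claims. The $O_p$ rate follows from (A.9) with $t$ fixed. □

**Proof of Theorem 3.** It suffices to treat the terms in $\lambda$ and $\xi$ separately and use the larger one. All laws below satisfy (3.1) with an absolute $\pi_0$. Their other parameters lie in fixed ranges, so they meet A1–A5 with common model constants.

*The terms in $\lambda$.* Take $X\sim N(0,I_p)$, an independent $\varepsilon\sim N(0,1)$, $\pi\equiv1$, $\gamma=1$ and $k=s-1$. A uniformly random $k$-subset of the $p-1$ coordinates of $U$ meets a given one in at least $k/2$ points with probability at most

$$2^k\{k/(p-1)\}^{k/2}\le p^{-k/8}$$

for large $p$. Greedy selection thus gives at least $p^{k/8}$ subsets whose pairwise symmetric differences exceed $k$.

Let $\alpha$ be $c'\lambda$ times the indicator of one of these subsets. The resulting vectors are at least $c'\sqrt k\,\lambda$ apart. The Kullback–Leibler divergences between the sample laws are at most $c'^2k\log p$. For small $c'$, Fano's inequality shows that no procedure identifies the subset with worst-case error below $1/2$. This gives both claims.

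*The term $\xi$.* Let $\xi>0$, $d=\xi/2$ and $U\sim N(0,I_{p-1})$. Split the line into $M$ intervals of equal standard normal probability. Put $\zeta(U)=\zeta_k$ when $U_1$ lies in the $k$th interval. With $U,\eta,\varepsilon$ independent and $\eta,\varepsilon\sim N(0,1)$, define $P_\zeta$ by

$$Z=d\,\zeta(U)+\eta,\qquad Y=Z+\varepsilon,\qquad\pi(U,y)=\exp[-\{y-U_2-\zeta(U)\}^2/2].$$

If $M^{-1}\sum_k\zeta_k^2\le2$, then $Em(U)^2\le\xi^2$ and $P\{|U_2+\zeta(U)|\le4\}\ge1/4$. In that case $P_\zeta\in\mathcal P(s,\xi)$. Draw the $\zeta_k$ independently from $N(0,1)$, so that this condition fails with probability at most $2/M$.

Average the law of one observation over $\zeta$. Then $Z\sim N(0,1+d^2)$ is independent of $U$. Given $X$, the variable $\zeta(U)$ is normal with mean $gZ$ and variance $v-1$, where

$$g=\frac d{1+d^2},\qquad v=1+\frac1{1+d^2}.$$

With $\varphi$ the standard normal density, the subdensity of $(Y,\delta=1)$ given $X$ is therefore

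$$v^{-1/2}\varphi(y-z)\exp\{-(y-u_2-gz)^2/(2v)\}. \tag{A.11}$$

Completing the square in $z$ gives

$$(y-z)^2+\frac{(y-u_2-gz)^2}v=\frac{(y-\gamma'z-\alpha'u_2)^2}{\sigma^2}+\frac{\{(1-g)y-u_2\}^2}{v+g^2},$$

where

$$\gamma'=\frac{v+g^2}{v+g},\qquad\alpha'=\frac g{v+g},\qquad\sigma^2=\frac{v(v+g^2)}{(v+g)^2}.$$

Since $0.4\xi\le g\le0.4$ and $1\le v\le2$, we have $\gamma',\sigma^2\in[1/2,1]$ and $\xi/6\le\alpha'\le1$.

Let $P'$ be the law in which $Z\sim N(0,1+d^2)$ is independent of $U$, the response is $Y=\gamma'Z+\alpha'U_2+\sigma\varepsilon$, and

$$\pi'(U,y)=\sigma v^{-1/2}\exp\Big[-\frac{\{(1-g)y-U_2\}^2}{2(v+g^2)}\Big]\le1.$$

This law belongs to $\mathcal P(s,\xi)$, and its subdensity is exactly (A.11). So one observation has the same law under $P'$ as under the mixture.

With probability at least $1-n^2/M$, the values $U_{i1}$ fall in distinct intervals. Given such values, the $\zeta(U_i)$ are independent. The mixture of the $n$-sample laws $P_\zeta^{n}$ is thus within $n^2/M$ of $P'^{\,n}$ in total variation. For large $M$, every test between $P'$ and the admissible $P_\zeta$ therefore has worst-case error at least $1/3$.

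The two coefficient vectors have different supports and are at least $\xi/6$ apart. All their nonzero entries are at least $\xi/6$. Both claims follow. □

**Proof of Theorem 4.** Call $j\notin\mathcal R$ valid. By a union bound, (A.4) holds in the first step for all valid $j$ with probability at least $1-Cp^{-2}$. If also $|\beta_j|\ge\gamma_0$, then (A.7) gives $\|\hat\theta\|_0<k_0$, and Lemmas 1 and 3 give $J_n(\hat\theta)_{11}\ge\mu$. So every strong valid instrument is retained.

We claim that every retained valid $j$ has $|\beta_j|$ bounded away from zero. Fix a valid $j$, so that $\gamma=\beta_j$, and let $f_u$ be the conditional density of the error. Under $\nu$, the triple $(V,U,Y)$ has density $f_u(y-b_u-\gamma v)$ with respect to $dv\,dP_U\,dy$, where $b_u=\alpha^Tu+\gamma\hat m(u)$.

Because $\psi_h$ is odd, $\int\chi(v,t)\,dv=0$ for every $t$, and hence $\int\chi_t(v,t)\,dv=0$. The argument $t=W^T\theta-\hat m(U)$ and the factor $\pi(u,y)1\{|y|\le K\}$ do not involve $v$. We may therefore subtract $f_u(y-b_u)$ from the density in $J(\theta)_{11}$. For every $\theta$,

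$$|J(\theta)_{11}|\le C\int\!\!\int_{|v|\le4h}\!\int|f_u(y-b_u-\gamma v)-f_u(y-b_u)|\,dy\,dv\,dP_U(u)\le C|\gamma|,$$

since the inner integral is at most $K|\gamma v|$. If $j$ is retained, (A.4) gives $J(\hat\theta)_{11}\ge\mu/2$. Hence $|\beta_j|\ge\gamma_1:=\min\{\gamma_0,\mu/(2C)\}$.

Let $\mathcal V=\{j\notin\mathcal R:|\beta_j|\ge\gamma_1\}$. This set is nonrandom and has at most $K^2/\gamma_1^2$ elements. By (3.2), more than half of the retained indices lie in $\mathcal V$. Theorems 1 and 2, with $\gamma_1$ in place of $\gamma_0$, apply to each $\hat\beta^{(j)}$ with $j\in\mathcal V$.

Each coordinate of the median lies between the smallest and largest values reported by the retained members of $\mathcal V$. The median thus inherits their common signs, and

$$\|\hat\beta^{\rm med}-\beta\|^2\le\sum_{j\in\mathcal V}\|\hat\beta^{(j)}-\beta\|^2,$$

where $\hat\beta^{(j)}$ is defined by the second step for every $j\in\mathcal V$. This proves the positive assertions.

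For the last assertion, take $X\sim N(0,I_p)$ and an independent $\varepsilon\sim N(0,1)$. Let $\beta$ and $\beta'$ be the indicators of two disjoint sets of size $k$. The first model has coefficients $\beta$, propensity score $\varphi(y-x^T\beta')$ and $\mathcal R=\operatorname{supp}(\beta')$. The second exchanges $\beta$ and $\beta'$.

Both models satisfy (3.1) and the other assumptions with $\xi=0$ and constants depending on $k$. Both have equality in (3.2). In both, the subdensity of $(Y,\delta=1)$ given $X=x$ is $\varphi(y-x^T\beta)\varphi(y-x^T\beta')$. The observed laws coincide while the active sets are disjoint. □
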